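# Minimum Norm Interpolation under Gaussian Covariates: Every Norm Has a Benign Position

Claude

*Autonomous unpublished manuscript*

## Abstract

The local theory of Banach spaces bounds the bias of minimum-norm interpolators under curvature assumptions on the norm. The error caused by fitting noise is less understood: existing upper bounds treat specific norms, or need strong concentration of the dual norm. We show that for linear regression with Gaussian covariates, no curvature is needed to make this error small. Every norm on $\mathbb R^d$ has a single position in which, for each sample size $n\le cd$, the minimum-norm interpolator of pure noise has squared error $O(1/\log(d/n)+1/n)$ with probability $0.99$. A signal whose norm is small relative to the cost of interpolating noise adds only the ratio of the two. For $n\ge\log d$ the rate is optimal, since no position of the $\ell_1$-norm does better. The isotropic and John positions can both fail. The proof rests on a coordinate-free inequality of Talagrand type for gradients of convex functions.

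## 1. Introduction

An overparameterized model can fit noisy labels exactly and still predict well. This phenomenon, known as *benign overfitting*, is usually studied through the interpolator of smallest norm. For Euclidean norms it is well understood (Bartlett et al., 2020). For other norms there is no closed form, and it is natural to ask which geometric features of the norm make it possible.

Kur, Abdalla, Bizeul & Yang (2024) approached this question through the local theory of Banach spaces. They split the error into a structural part and a noise part. They bounded the first from above under 2-uniform convexity, and the second from below under cotype 2. Their upper bounds on the noise part concern $\ell_p$-norms, as do those of Wang et al. (2022), Donhauser et al. (2022), Kur & Bizeul (2026) and Adamczak et al. (2026). Kur & Pathak (2026) control the shrinkage of the signal for general norms in isotropic position, and the noise part for $\ell_1$.

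For general norms, Koehler et al. (2021) and Barzilai & Shamir (2026) give sufficient conditions for benign overfitting. These conditions place the dual problem in the regime of Dvoretzky's theorem. For an arbitrary norm on $\mathbb R^d$, that regime can be guaranteed only when $n\ll\log d$. The general obstruction is far weaker: every interpolator has error $\gtrsim n/d$ (Muthukumar et al., 2020).

In this work, we close this exponential gap for Gaussian covariates. Theorem 3.1 shows that every norm has a *balanced* position, in which fitting noise costs $O(1/\log(d/n)+1/n)$ for all $n\le cd$. The first term is the rate of the $\ell_1$-interpolator. Thus, for $n\ge\log d$ and up to an absolute constant, $\ell_1$ is the worst norm once positions are optimized. Corollary 3.2 deduces that, for any sequence of norms and nonzero targets, some Gaussian design yields benign overfitting exactly when $d/n\to\infty$. The main tool, Theorem 3.4, improves the Gaussian Poincaré inequality by a logarithmic factor.

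Positions in which the cube or the cross-polytope is extremal are known for other quantities, including Gaussian deviations (Paouris, Tikhomirov & Valettas, 2022) and mean width and entropy (Paouris & Pathak, 2026). The noise error depends on the *derivative* of a localized mean width at a prescribed scale. Estimates of that width up to constant factors do not show that this derivative is small.

## 2. Preliminaries

**Notation:** $C,c>0$ are absolute constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide only such constants. We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^d$.

### 2.1. Setting

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $\mathcal F$. We observe
$$\mathbf Y=\mathbf Xw^*+\boldsymbol\xi,$$
where the $n\le d$ rows of $\mathbf X$ are i.i.d. with law $\mathbb P=N(0,\Sigma)$, $\Sigma\succ0$, and $\boldsymbol\xi\sim N(0,I_n)$ is independent of $\mathbf X$. A minimum-norm interpolator is any
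$$\widehat w\in\operatorname{argmin}\{\|w\|:\mathbf Xw=\mathbf Y\}.$$
Its error is $\|\widehat w-w^*\|_{\mathbb P}^2=|\Sigma^{1/2}(\widehat w-w^*)|^2$.

A *position* of $\mathcal F$ is an image $T\mathcal F$ with $T$ invertible. The substitution $w\mapsto Tw$ identifies the model with ball $\mathcal F$ and covariance $T^\top T$ with the model with ball $T\mathcal F$ and covariance $I$. Choosing a position is therefore the same as choosing a covariance. Unless stated otherwise, $\Sigma=I$.

The cost of interpolating noise is
$$\|\boldsymbol\xi\|_n:=\min\{\|v\|:\mathbf Xv=\boldsymbol\xi\},$$
and $M_n$ denotes its median. Let $\|\cdot\|_*$ be the dual norm. Since $|\boldsymbol\xi|^2\le\|\boldsymbol\xi\|_n\|\mathbf X^\top\boldsymbol\xi\|_*$, the Gaussian complexity $\mathcal G_n(\mathcal F):=n^{-1}\mathbb E\|\mathbf X^\top\boldsymbol\xi\|_*$ satisfies
$$1/M_n\lesssim\mathbb E\|g\|_*/\sqrt n\asymp\mathcal G_n(\mathcal F).\tag{1}$$

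### 2.2. Background from high-dimensional geometry

For a closed convex set $K=-K$, let $\Pi_K$ be the Euclidean projection onto $K$. It is 1-Lipschitz, and it is the gradient of the convex function
$$f_K(z):=\max_{x\in K}\{\langle z,x\rangle-|x|^2/2\}.$$
We use three averages (cf. Chatterjee, 2014; Pathak & Zhivotovskiy, 2026):
$$F(K):=\mathbb Ef_K(g),\qquad V(K):=\mathbb E|\Pi_Kg|^2,\qquad H(K):=\mathbb E\nabla^2f_K(g)=\mathbb E[g\otimes\Pi_Kg].$$
We have $0\preceq H(K)\preceq I$. The inequality $\langle z,\Pi_Kz\rangle\ge|\Pi_Kz|^2$ gives
$$F(K)\le\operatorname{tr}H(K)\le2F(K).\tag{2}$$
For a convex body $K$, the function $s\mapsto F(sK)$ increases continuously from $0$ to $d/2$.

**Definition 2.1** (Balanced position). Put $N_j:=2^{-j}d/32$ for $0\le j\le\lceil\log_2d\rceil$. The body $\mathcal F$ is *balanced* if for each such $j$ there is $s_j>0$ with
$$F(s_j\mathcal F)=N_j\qquad\text{and}\qquad H(s_j\mathcal F)\preceq2^{-j/2}I.$$

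**Example 1** (Norms with enough symmetries). Suppose $\mathcal F$ is invariant under a subgroup of $O(d)$ acting irreducibly. Then $H(s\mathcal F)$ is a multiple of $I$, so $\mathcal F$ is balanced by (2). This covers all norms invariant under permutations and sign changes of coordinates, all unitarily invariant matrix norms, and tensor nuclear norms.

## 3. Main Results

### 3.1. Upper bound for an arbitrary norm

**Theorem 3.1.** *(i) Every norm on $\mathbb R^d$ has a balanced position.*

*(ii) Let $\mathcal F$ be balanced and $\Sigma=I$. Assume that $n\le cd$, $1\le t\le cn$ and $\|w^*\|\le cM_n$. Then, with probability at least $1-Ce^{-t}$, every minimum-norm interpolator satisfies*
$$\|\widehat w-w^*\|_{\mathbb P}^2\lesssim\frac1{\log(d/n)}+\frac{\|w^*\|}{M_n}+\frac tn.$$

The position depends on neither $n$ nor $w^*$, and the constants do not depend on the norm. When $w^*\in\mathcal F$, the second term is $O(\mathcal G_n(\mathcal F))$ by (1). This is the classical unlocalized rate of least squares over $\mathcal F$.

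The norms of Example 1 need no change of position. For instance, take the nuclear norm on $(\mathbb R^N)^{\otimes k}$, with $k$ fixed, and a unit rank-one signal. Here $\mathbb E\|g\|_*\le k\sqrt N$, so the interpolator is consistent throughout the range $N\ll n\ll N^k$.

A covariance can also supply the inductive bias $\|w^*\|\ll M_n$.

**Corollary 3.2.** *Fix any norm on $\mathbb R^d$ and any subspace $E$ of dimension $m\ge1$. There is $\Sigma\succ0$ such that the following holds whenever $n\le cd$, $t\ge1$ and $m+t\le cn$. For each $w^*\in E$ with $\|w^*\|_{\mathbb P}\le1$, with probability at least $1-Ce^{-t}$,*
$$\|\widehat w-w^*\|_{\mathbb P}^2\lesssim\frac1{\log(d/n)}+\frac{m+t}n.$$

### 3.2. Matching lower bounds

Parts (i) and (ii) below are known in essence (Muthukumar et al., 2020; Chatterji & Long, 2022). We record them because they hold for every covariance.

**Proposition 3.3.** *For every $\Sigma\succ0$ and $n\le d$, each of the following holds with probability at least $1-Ce^{-cn}$.*

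*(i) Every interpolator has error $\gtrsim n/d$.*

*(ii) If $w^*=0$, the minimum $\ell_1$-norm interpolator has error $\gtrsim1/\log(ed/n)$.*

The two positions most often assumed in this literature cannot replace the balanced one.

**Proposition 3.3 (iii).** *Let $\Sigma=I$, $w^*=0$, $n\to\infty$ and $d/n\to\infty$. There are norms in isotropic position, and norms in John's position, for which $\|\widehat w\|_{\mathbb P}\ge c$ with probability tending to one.*

### 3.3. A variance inequality for gradients of convex functions

**Theorem 3.4.** *Let $f:\mathbb R^d\to\mathbb R$ be convex with 1-Lipschitz gradient. If $H:=\mathbb E\nabla^2f(g)\preceq\delta I$ for some $\delta\in(0,1]$, then*
$$\mathbb E|\nabla f(g)-\mathbb E\nabla f(g)|^2\lesssim\frac{\operatorname{tr}H}{\log(e/\delta)}.$$

The Poincaré inequality gives the bound $\operatorname{tr}H$. The logarithmic gain is attained by soft thresholding, that is, by $f(z)=\frac12\sum_i(|z_i|-\tau)_+^2$.

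## 4. Discussion

### 4.1. On the absence of coordinates

When $f$ is a sum of functions of single coordinates, Theorem 3.4 follows from the $L_1$–$L_2$ inequality of Talagrand (1994). A general norm has no preferred basis, and the required hypercontractivity fails for matrix-valued functions. For example, $gg^\top/|g|^2$ has mean $I/d$ and is nevertheless stable under noise.

We therefore use that $\nabla^2f$ is a Hessian, so its derivative is a fully symmetric 3-tensor. This symmetry has been important in stochastic localization (Eldan, 2013; Guan, 2024). Our use of a supermartingale built from powers of two correlated martingales follows the proof of hypercontractivity by Neveu (1976).

### 4.2. On the coupling

Suppose two Gaussian vectors produce nearly orthogonal values of $\nabla f$, while both values correlate almost maximally with a third Gaussian vector. Convexity then forces the variance of $\nabla f$ to be small.

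We build the first two vectors from Brownian motions that share their increments only in directions where the current Hessians lie below a threshold $\theta$. Correlation with the third vector is lost mainly where the large eigenspaces of the two Hessians overlap. By the symmetry of the third derivative, any growth of this overlap through shared increments is offset by rotation of the eigenspaces through independent increments. Raising $\log\theta$ at speed proportional to $\log(1/\delta)$ then removes the overlap at that same rate.

## 5. Conclusions

Under Gaussian covariates, a suitable position makes noise interpolation harmless for every norm as soon as $n$ and $d/n$ are large. Our bounds hold in probability, and the position comes from a fixed-point argument. We do not determine the best constant in front of $1/\log(d/n)$, and we do not treat non-Gaussian covariates.

## A. Proof of Theorem 3.4

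### A.1. Two matrix lemmas

The absolute constants $\alpha\in(0,1/6]$ and $b\ge4$ are chosen in Lemma A.1. Put $p=\frac12+\alpha$ and $c_r=\sin(\pi r)/\pi$, and define
$$\varphi(x):=b+x^p-x^{p-1}=b+c_p\int_0^\infty s^{p-1}\Big(1-\frac{1+s}{x+s}\Big)ds,\qquad\gamma(x):=\Big(\frac{x^p}{\varphi(x)}\Big)^{1/2}.\tag{3}$$
On $[1,\infty)$, the function $\varphi$ is increasing and concave, and $\varphi(x)\ge\max\{b,x^p\}$. For a scalar function $\psi$, we write $\partial_S\psi(P)$ and $\partial_S^2\psi(P)$ for the first two derivatives of $\tau\mapsto\psi(P+\tau S)$ at $0$.

Fix symmetric matrices $P,P'\succeq I$ and let $R_s=(P+sI)^{-1}$. For symmetric $S$, define the quadratic forms
$$\mathcal I(S):=c_p\int_0^\infty s^{p-1}\big|\varphi(P')^{1/2}R_sS\big|^2ds,$$
$$\mathcal J(S):=c_p\int_0^\infty s^{p-1}\big|\varphi(P')^{1/2}R_sS\,\gamma(P)(sR_s)^{1/2}\big|^2ds.$$
In this subsection, a prime on any other object means that the roles of $(P,S)$ and $(P',S')$ are exchanged.

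**Lemma A.1.** *If $\alpha$ is small enough and $b$ is large enough, then for all symmetric $S,S'$,*
$$\operatorname{tr}\big(\partial_S\varphi(P)\,\partial_{S'}\varphi(P')\big)\le\mathcal J(S)+\mathcal J'(S')+\tfrac18\big(\mathcal I(S)+\mathcal I'(S')\big).$$

*Proof.* We omit the arguments $S,S'$. Write $\partial_S\varphi(P)=D+D_0$, where
$$D=\partial_S(P^p),\qquad D_0=c_p\int_0^\infty s^{p-1}R_sSR_s\,ds.$$
We compare $D$ with $D_1:=P^{\alpha/2}\,\partial_S(P^{1/2})\,P^{\alpha/2}$.

**Step I: Lieb's concavity theorem.** For any fixed matrix $E$, the map $(A,A')\mapsto\operatorname{tr}(E^\top A^{1/2}EA'^{1/2})$ is jointly concave on positive definite matrices (Lieb, 1973). Take $E=kk'$ with $k=\varphi(P)^{1/2}P^{-1/4}$. Expand to second order at $(P,P')$ in the direction $(\gamma(P)S\gamma(P),\gamma(P')S'\gamma(P'))$, using
$$P^{1/2}=\frac1\pi\int_0^\infty s^{-1/2}(I-sR_s)\,ds,\qquad kP^{1/2}k=\varphi(P),\qquad k\gamma(P)=P^{\alpha/2}.$$
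The second-order coefficient is nonpositive, which reads
$$\operatorname{tr}(D_1D_1')\le\mathcal J_1+\mathcal J_1',\qquad\mathcal J_1:=\frac1\pi\int_0^\infty s^{1/2}\big|\varphi(P')^{1/2}P^{\alpha/2}R_sS\gamma(P)R_s^{1/2}\big|^2ds.\tag{4}$$

**Step II: Comparing $\mathcal J_1$ with $\mathcal J$.** For $r\in\{\frac12,p\}$, set
$$W_r(s)=\sqrt{c_r}\,s^{r/2}\varphi(P')^{1/2}P^{(p-r)/2}R_sS.$$
Let $O_s=\gamma(P)(sR_s)^{1/2}$, which is a contraction. Then $\mathcal I$, $\mathcal J$ and $\mathcal J_1$ are the squared $L_2(ds/s)$-norms of $W_p$, $W_pO$ and $W_{1/2}O$, respectively.

For $0<\operatorname{Re}z<1$ we have $\int_0^\infty s^{z-1}(x+s)^{-1}ds=\pi x^{z-1}/\sin(\pi z)$. Hence $\int_0^\infty W_r(s)s^{i\omega}\,ds/s=\mu_r(\omega)U(\omega)$, where
$$\mu_r(\omega)=\frac{\pi\sqrt{c_r}}{\sin\pi(r/2+i\omega)},\qquad U(\omega)=\varphi(P')^{1/2}P^{p/2-1+i\omega}S.$$
Uniformly in $\omega$, we have $|\mu_p(\omega)|^2\asymp\operatorname{sech}(2\pi\omega)$ and
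$$\frac{\mu_{1/2}(\omega)}{\mu_p(\omega)}=\frac{\cos(\pi\alpha/2)+\sin(\pi\alpha/2)\cot(\pi/4+i\pi\omega)}{\sqrt{\cos\pi\alpha}}=1+O(\alpha),$$
because the cotangent has modulus one. By Plancherel's theorem, $W_{1/2}-W_p$ has norm $O(\alpha\sqrt{\mathcal I})$. With $u(\omega)=|U(\omega)|$, we obtain
$$\mathcal I\asymp\int_{\mathbb R}u(\omega)^2\operatorname{sech}(2\pi\omega)\,d\omega,\qquad\mathcal J_1\le\mathcal J+C\alpha\,\mathcal I.\tag{5}$$

**Step III: Comparing $D_1$ with $D$.** For $0<r<1$, the classical Fourier integral for $\sinh(rv/2)/\sinh(v/2)$ gives
$$\frac{x^r-y^r}{x-y}=(xy)^{(r-1)/2}\int_{\mathbb R}\rho_r(\omega)(x/y)^{i\omega}d\omega,\qquad\rho_r(\omega)=\frac{\sin\pi r}{\cosh2\pi\omega+\cos\pi r}.$$
Put $S_z=P^{(p-1)/2+z}SP^{(p-1)/2-z}$. In an eigenbasis of $P$, the derivative of a matrix function multiplies the entries of $S$ by divided differences. Therefore
$$D=\int\rho_p(\omega)S_{i\omega}\,d\omega,\qquad D_1=\int\rho_{1/2}(\omega)S_{i\omega}\,d\omega.$$
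Here $\rho_{1/2}(\omega)=\operatorname{sech}(2\pi\omega)$, and $\rho_p/\rho_{1/2}=1+O(\alpha)$ uniformly. It follows that
$$|\operatorname{tr}(DD')-\operatorname{tr}(D_1D_1')|\lesssim\alpha\iint\rho_{1/2}(\omega)\rho_{1/2}(\sigma)\,|\operatorname{tr}(S_{i\omega}S'_{i\sigma})|\,d\omega\,d\sigma.\tag{6}$$

The function $\chi(\zeta)=\operatorname{tr}(S_{i\omega+\zeta}S'_{i\sigma+\zeta})$ is entire, and it is bounded on the strip $|\operatorname{Re}\zeta|\le\frac12$. At $\zeta=-\frac12+i\tau$, cyclicity of the trace gives
$$\chi(\zeta)=\operatorname{tr}\Big(P'^{-i(\sigma+\tau)}\big[P'^{p/2}P^{p/2-1+i(\omega+\tau)}S\big]\,P^{-i(\omega+\tau)}\big[P^{p/2}P'^{p/2-1+i(\sigma+\tau)}S'\big]\Big).$$
At $\zeta=\frac12+i\tau$ we get the adjoints of the two brackets, again separated by unitary matrices. Since $x^p\le\varphi(x)$, on both lines
$$|\chi(\zeta)|\le u(\omega+\tau)\,u'(\sigma+\tau).$$
Integrating $\chi(\zeta)e^{\zeta^2}/\zeta$ around the strip yields
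$$|\chi(0)|\lesssim\int e^{-\tau^2}u(\omega+\tau)\,u'(\sigma+\tau)\,d\tau.$$
Also $\rho_{1/2}(\omega)\le e^{2\pi|\tau|}\rho_{1/2}(\omega+\tau)$. So (5) and Cauchy–Schwarz give
$$\int\rho_{1/2}(\omega)u(\omega+\tau)\,d\omega\lesssim e^{2\pi|\tau|}\sqrt{\mathcal I}.$$
Substituting into (6),
$$|\operatorname{tr}(DD')-\operatorname{tr}(D_1D_1')|\lesssim\alpha\sqrt{\mathcal I\,\mathcal I'}.\tag{7}$$

**Step IV: The terms containing $D_0$.** We use the identity $c_p\int_0^\infty s^{p-1}(x+s)^{-2}ds=(1-p)x^{p-2}$. Since $R_s\preceq(1+s)^{-1}I$, Cauchy–Schwarz gives
$$|\varphi(P')^{1/2}D_0|^2\le(1-p)\,\mathcal I.$$
By concavity, the divided differences of both $x^p$ and $\varphi$ at points $x,y\ge1$ lie in $[0,x^{p-1}]$. To see this, compare with the chords over $[0,x]$ and $[1,x]$, respectively. Thus, for $Z=D'$ or $Z=D'+D_0'$,
$$|\varphi(P')^{-1/2}Z|^2\le|P'^{p/2-1}S'|^2\le\frac{\mathcal I'}{b(1-p)},$$
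where the last step uses $\varphi(P)\succeq bI$. Hence $|\operatorname{tr}(D_0(D'+D_0'))|\le\sqrt{\mathcal I\mathcal I'/b}$. By symmetry, the same bound holds for $|\operatorname{tr}(DD_0')|$.

Together with (4), (5) and (7), this proves the lemma with $C\alpha+b^{-1/2}$ in place of $\frac18$. We fix $\alpha$ and $b$ so that this quantity is at most $\frac18$. □

The next lemma uses the symmetry of third derivatives. For a fully symmetric 3-tensor $\mathcal S$, let $\mathcal S(v)$ denote the matrix $\mathcal S(\cdot,\cdot,v)$. For $x\ge1$, put $m(x)=\min\{1,1/(x-1)\}$, so that $m(x)^2\le\min\{1,2/x\}$.

**Lemma A.2.** *For $P,P'\succeq I$, fully symmetric $\mathcal S,\mathcal S'$ and an orthonormal basis $(e_k)$,*
$$\sum_k\operatorname{tr}\big(\partial_{\mathcal S(m(P)e_k)}\varphi(P)\;\partial_{\mathcal S'(m(P')e_k)}\varphi(P')\big)\le\mathcal N+\mathcal N',$$
*where $\mathcal N:=-\frac12\sum_k\operatorname{tr}\big(\varphi(P')\,\partial^2_{\mathcal S(e_k)}\varphi(P)\big)$.*

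*Proof.* By Lemma A.1 and symmetry, it suffices to show that
$$\sum_k(\mathcal J+\tfrac18\mathcal I)\big(\mathcal S(m(P)e_k)\big)\le\mathcal N.$$
Neither side depends on the basis, so we may assume $Pe_k=x_ke_k$. For $s>0$, put
$$w_{ik}=c_ps^{p-1}\big|\varphi(P')^{1/2}R_s\,\mathcal S(\cdot,e_i,e_k)\big|^2,\qquad\eta(x)=\frac{1+s}{x+s}.$$
By (3), $\mathcal N=\int\sum_{i,k}w_{ik}\,\eta(x_i)\,ds$. The left side is at most
$$\int\sum_{i,k}w_{ik}\,m(x_k)^2\big(\gamma(x_i)^2\eta(x_i)+\tfrac18\big)\,ds.$$

Since $w_{ik}=w_{ki}$, we may symmetrize the coefficients. Let $x\ge z\ge1$. Then $m(x)^2\gamma(z)^2\le(2/x)(z/4)\le\frac12$ and $\eta(x)\le\eta(z)$, so
$$m(z)^2\gamma(x)^2\eta(x)+m(x)^2\gamma(z)^2\eta(z)\le\eta(x)+\tfrac12\eta(z)\le\tfrac34\big(\eta(x)+\eta(z)\big).$$
Moreover $m(x)^2\le2/x\le2\eta(x)$, so $\frac18(m(x)^2+m(z)^2)\le\frac14(\eta(x)+\eta(z))$. Adding the two bounds proves the claim. □

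### A.2. The coupling

Replace $f$ by $(1-\varepsilon)\mathbb Ef(\cdot+\varepsilon g)+\varepsilon|\cdot|^2/2$ and let $\varepsilon\to0$ at the end. We may thus assume that $\varepsilon I\preceq\nabla^2f\preceq I$ and that all higher derivatives are bounded.

Write $h=\operatorname{tr}H$ and $L=\log(1/\delta)$, and let $\mathcal V$ be the variance to be bounded. By the Poincaré inequality, we may assume $L\ge1$. Fix $\theta_0\in[\delta,\delta^{2/3}]$ and set $\theta=\theta_t=\theta_0e^{Lt/3}$ for $t\in[0,1]$.

**Step I: Construction.** Let $f_t(z)=\mathbb Ef(z+\sqrt{1-t}\,g)$. Let $W^0,W^1,W^2$ be independent Brownian motions in $\mathbb R^d$. For $i=1,2$, consider the system
$$dB^i=\Lambda_i\,dW^0+(I-\Lambda_i^2)^{1/2}dW^i,\qquad B^i_0=0,$$
where
$$H_i=\nabla^2f_t(B^i_t),\qquad\Lambda_i=m(I+H_i/\theta).$$
The coefficients are bounded and continuous, so a weak solution exists. By Lévy's characterization, each $B^i$ is a standard Brownian motion. Hence $H_i$ is a martingale with mean $H$, and
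$$dH_i=\sum_k\nabla^3f_t(B^i_t)(e_k)\,dB^i_k,\qquad y_i:=\nabla f(B^i_1)-\mathbb E\nabla f(g)=\int_0^1H_i\,dB^i.$$
Since $H_i\Lambda_i$ is the function $\min\{\cdot,\theta\}$ of $H_i$,
$$\mathbb E\langle y_i,B^i_1\rangle=h,\qquad\mathbb E\langle y_1,y_2\rangle=\int_0^1\mathbb E\operatorname{tr}(H_1\Lambda_1\,H_2\Lambda_2)\,dt\le\delta^{1/3}h.\tag{8}$$

We have $d(y_1+y_2)=\sum_{i=0}^2Z_i\,dW^i$, with
$$Z_0=H_1\Lambda_1+H_2\Lambda_2,\qquad Z_i=(H_i^2-\theta^2I)_+^{1/2}\quad(i=1,2).$$
The matrix $Q=Z_0^2+Z_1^2+Z_2^2$ is positive definite. So $dB^0=Q^{-1/2}\sum_iZ_i\,dW^i$ defines a third standard Brownian motion, and
$$\mathbb E\langle y_1+y_2,B^0_1\rangle=\int_0^1\mathbb E\operatorname{tr}Q^{1/2}dt.$$

**Step II: Applying convexity.** A convex function with 1-Lipschitz gradient satisfies
$$f(z)\ge f(z')+\langle\nabla f(z'),z-z'\rangle+\tfrac12|\nabla f(z)-\nabla f(z')|^2.$$
Take $z=B^0_1$ and $z'=B^i_1$, which have the same law. Taking expectations and summing over $i=1,2$ gives
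$$\tfrac14\mathbb E|y_1-y_2|^2\le2h-\mathbb E\langle y_1+y_2,B^0_1\rangle.$$
By (8), this implies
$$\mathcal V\le\delta^{1/3}h+2\int_0^1\mathbb E\big[\operatorname{tr}H_1+\operatorname{tr}H_2-\operatorname{tr}Q^{1/2}\big]dt.\tag{9}$$

**Step III: Reduction to the overlap.** For $A,A'\succeq0$, we claim that
$$\operatorname{tr}(A^2+A'^2)^{1/2}\ge\operatorname{tr}A+\operatorname{tr}A'-\operatorname{tr}(A^{1/2}A'^{1/2}).\tag{10}$$
The left side is the nuclear norm of the block matrix $[A\ \ A']$. Pair it with the contraction $[E\ \ I-E]$, where $E$ projects onto the positive eigenspace of $A-A'$. This gives the lower bound $\frac12(\operatorname{tr}A+\operatorname{tr}A'+\|A-A'\|_{S_1})$. The inequality $\|A-A'\|_{S_1}\ge|A^{1/2}-A'^{1/2}|^2$ of Powers & Størmer (1970) now proves (10).

Apply (10) to the pair $Z_0,(Z_1^2+Z_2^2)^{1/2}$, and then to the pair $Z_1,Z_2$. Note that $Z_0\preceq2\theta I$ and $\sum_{i=0}^2\operatorname{tr}Z_i\ge\operatorname{tr}H_1+\operatorname{tr}H_2$. Also $\operatorname{tr}(A+A')^{1/4}\le\operatorname{tr}A^{1/4}+\operatorname{tr}A'^{1/4}$ (McCarthy, 1967). Therefore
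$$\operatorname{tr}H_1+\operatorname{tr}H_2-\operatorname{tr}Q^{1/2}\le\operatorname{tr}(Z_1^{1/2}Z_2^{1/2})+\sqrt{2\theta}\,\big(\operatorname{tr}Z_1^{1/2}+\operatorname{tr}Z_2^{1/2}\big).$$

Define
$$a(\lambda)=\lambda(1+\lambda)^{p-1}=\varphi(1+\lambda)-b,\qquad\nu(\lambda)=\min\{\lambda^2,\lambda^p\},$$
$$\Psi=\theta\operatorname{tr}\big(a(H_1/\theta)\,a(H_2/\theta)\big),\qquad\Gamma=\theta\sum_{i=1}^2\operatorname{tr}\nu(H_i/\theta).$$
The function $(\lambda^2-1)_+^{1/4}$ is bounded by both $\sqrt2\,a(\lambda)$ and $\nu(\lambda)$. So (9) gives
$$\mathcal V\le\delta^{1/3}h+4\int_0^1\mathbb E(\Psi+\Gamma)\,dt.\tag{11}$$

**Step IV: Controlling the overlap.** Consider
$$\Phi:=\Psi-b\sum_{i=1}^2\operatorname{tr}\big(H_i-\theta a(H_i/\theta)\big).$$
With $P=I+H_1/\theta$ and $P'=I+H_2/\theta$, this equals
$$\theta\operatorname{tr}\big(\varphi(P)\varphi(P')\big)-b\operatorname{tr}(H_1+H_2)-b^2\theta d.$$
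Apply Lemma A.2 with $\mathcal S=\nabla^3f_t(B^1_t)/\theta$ and $\mathcal S'=\nabla^3f_t(B^2_t)/\theta$. It says precisely that the second-order term in Itô's formula for $\Phi$ is nonpositive.

Direct differentiation gives $\lambda\frac{da}{d\lambda}\ge pa$ and
$$a-\lambda\tfrac{da}{d\lambda}=(1-p)\lambda^2(1+\lambda)^{p-2}\le\nu.$$
Hence $\theta\,\partial_\theta\Phi\le-2\alpha\Psi+b\Gamma$. All stochastic integrands are bounded, so
$$\mathbb E\Phi_1-\Phi_0\le\frac L3\int_0^1\mathbb E(-2\alpha\Psi+b\Gamma)\,dt.$$
Since $0\le a(\lambda)\le\lambda$, we have $\Phi_0\le\operatorname{tr}(H^2)/\theta_0\le h$ and $\mathbb E\Phi_1\ge-2bh$. Inserting the resulting bound on $\int\mathbb E\Psi$ into (11), and using $\delta^{1/3}\le3/L$, we get
$$\mathcal V\lesssim\frac hL+\int_0^1\mathbb E\Gamma\,dt.\tag{12}$$

**Step V: Choosing the threshold.** At each time $t$, the law of each $H_i$ does not depend on $\theta_0$. For $x\ge0$,
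$$\int_0^\infty\theta\,\nu(x/\theta)\frac{d\theta}\theta=x\Big(1+\frac1{1-p}\Big)\le4x.$$
Average (12) over $\log\theta_0\in[-L,-2L/3]$. The average of $\int_0^1\mathbb E\Gamma\,dt$ is at most $24h/L$. Therefore $\mathcal V\lesssim h/L$. □

## B. Proof of Theorem 3.1

### B.1. Existence of a balanced position

Let $\mathcal T=\{T\succeq0:\operatorname{tr}T=1\}$ and fix a large $R$. For $T\in\mathcal T$, the quantity $F(sT\mathcal F)$ is jointly continuous in $(s,T)$ and strictly increasing in $s$. Hence
$$s_j(T):=\max\{s\in[0,R]:F(sT\mathcal F)\le N_j\}$$
is positive and continuous in $T$. The map
$$\mathcal A(T):=\sum_j2^{j/2}H\big(s_j(T)\,T\mathcal F\big)$$
is then continuous too. The matrix $\mathcal A(T)$ is positive semidefinite and vanishes on $\ker T$. By (2), $0<\operatorname{tr}\mathcal A(T)\le d/4$.

By Brouwer's theorem, some $T\in\mathcal T$ equals the Hilbert–Schmidt projection of $T-\mathcal A(T)$ onto $\mathcal T$. This $T$ minimizes $T'\mapsto\operatorname{tr}(\mathcal A(T)T')$ over $\mathcal T$. Its range therefore lies in the eigenspace of the smallest eigenvalue of $\mathcal A(T)$.

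If $T$ were singular, that eigenvalue would be zero. Then $\mathcal A(T)$ would vanish on both the range and the kernel of $T$, which is impossible. So $T$ is invertible and $\mathcal A(T)$ is a multiple of $I$. Consequently
$$H\big(s_j(T)\,T\mathcal F\big)\preceq\tfrac14\,2^{-j/2}I\qquad\text{for all }j.\tag{13}$$

It remains to exclude $s_j(T)=R$. Suppose $\mathcal F$ contains the Euclidean ball of radius $r$. Since $T$ has an eigenvalue at least $1/d$, the body $K=RT\mathcal F$ contains $\pm\ell u$ for some unit vector $u$, with $\ell=Rr/d$. The optimality condition for the projection gives
$$\ell\,|\langle z-\Pi_Kz,u\rangle|\le\langle z-\Pi_Kz,\Pi_Kz\rangle\le|z|^2.$$
Thus $\langle H(K)u,u\rangle\ge1-\mathbb E|g|^3/\ell$, which exceeds $\frac14$ for large $R$. By (13), $s_j(T)<R$ for every $j$. Hence $F(s_j(T)T\mathcal F)=N_j$, and $T\mathcal F$ is balanced. □

### B.2. From projections to interpolators

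We use the Gaussian min-max theorem (Gordon, 1988) and its convex version (Thrampoulidis et al., 2015), in the spirit of Koehler et al. (2021) and Wang et al. (2022).

Let $G\in\mathbb R^{(n-1)\times d}$, $g'\in\mathbb R^d$ and $g''\in\mathbb R^{n-1}$ have independent standard Gaussian entries. For a compact set $A$, put
$$\Delta=\min_{x\in A}|Gx|,\qquad\Delta'=\min_{x\in A}\big(|g''||x|-\langle g',x\rangle\big)_+.$$
The theorems state that $\Pr(\Delta<s)\le2\Pr(\Delta'\le s)$ and, for convex $A$, that $\Pr(\Delta>s)\le2\Pr(\Delta'\ge s)$. Let $\mathcal E_A$ be the event that some $x\in A$ has $\langle g',x\rangle\ge|g''||x|$. Letting $s\downarrow0$ gives
$$\Pr(A\cap\ker G\neq\emptyset)\le2\Pr(\mathcal E_A),\qquad\Pr(A\cap\ker G=\emptyset)\le2\Pr(\mathcal E_A^c)\ \ \text{if $A$ is convex}.\tag{14}$$

**Lemma B.1.** *Suppose the unit ball $K$ of $\|\cdot\|$ satisfies $n/64\le F(K)\le n/16$. Let $t\ge1$ and $\eta\ge0$, and assume $\epsilon:=(V(K)+t)/n+\eta\le c$. With probability at least $1-Ce^{-t}$, we have $\|\boldsymbol\xi\|_n\asymp n^{-1/2}$, and every $v$ with $\mathbf Xv=\boldsymbol\xi$ and $\|v\|\le(1+\eta)\|\boldsymbol\xi\|_n$ satisfies $|v|^2\lesssim\epsilon$.*

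*Proof.* Call an event *likely* if it has probability at least $1-Ce^{-t}$. Since $t\le cn$, it is likely that $|\boldsymbol\xi|^2$ and $|g''|^2$ lie in $[n/2,2n]$.

Condition on $\boldsymbol\xi$ and rotate the rows of $\mathbf X$. The constraint $\mathbf Xv=\boldsymbol\xi$ becomes $\langle g,v\rangle=|\boldsymbol\xi|$ and $Gv=0$, with $g$ and $G$ independent. Thus
$$\|\boldsymbol\xi\|_n=|\boldsymbol\xi|/Z,\qquad Z:=\max\{\langle g,x\rangle:x\in K\cap\ker G\}.$$

Write $N=F(K)$ and $h_\rho(z)=\max\{\langle z,x\rangle:x\in K,\ |x|\le\rho\}$. The function $h_\rho$ is $\rho$-Lipschitz, and $h_\rho\le f_K+\rho^2/2$. For any fixed angle $\psi$, the vectors
$$g_+=g\cos\psi+g'\sin\psi,\qquad g_-=-g\sin\psi+g'\cos\psi$$
are independent standard Gaussians.

**Step I: A short point with large value.** Let $\rho_0^2=4V(K)+8t$. The Poincaré inequality gives $\operatorname{Var}f_K(g)\le V(K)$. By the inequalities of Chebyshev and Markov, with probability more than $\frac12$ both $f_K(g)\ge N-\rho_0$ and $|\Pi_Kg|\le\rho_0$. On that event, $h_{\rho_0}(g)\ge N-\rho_0$. Gaussian concentration then makes it likely that
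$$h_{\rho_0}(g_+)\ge N-\rho_0-\rho_0\sqrt{2t}\ge N-\rho_0^2.$$

Take $\sin\psi=4\rho_0\sqrt n/N$, which is small, and let $x=x(g_+)$ attain $h_{\rho_0}(g_+)$. By independence, it is likely that $|\langle g_-,x\rangle|\le\rho_0^2$. On these events, for an absolute constant $C_1>1$,
$$\langle g,x\rangle\ge(1-\sin^2\psi)(N-\rho_0^2)-\rho_0^2\ge N-C_1\rho_0^2,$$
$$\langle g',x\rangle\ge2\rho_0\sqrt n-\rho_0^2\ge|g''||x|.$$
Apply (14), conditionally on $g$, to the convex set
$$A_0=\{x\in K:|x|\le\rho_0,\ \langle g,x\rangle\ge N-C_1\rho_0^2\}.$$
It is therefore likely that there exists $x_0\in A_0\cap\ker G$.

**Step II: No long point has large value.** Put $\rho^2=C_1\rho_0^2+\eta N$. Then $\rho^2\lesssim\epsilon n$, and $\rho^2\le N/2$ if $c$ is small. Let
$$A_1=\{x\in K:|x|=\rho,\ \langle g,x\rangle\ge N-\rho^2\}.$$
Now choose $(\cos\psi,\sin\psi)$ proportional to $(N-\rho^2,\rho\sqrt{n/2})$. If $\mathcal E_{A_1}$ holds and $|g''|^2\ge n/2$, then
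$$h_\rho(g_+)\ge\sqrt{(N-\rho^2)^2+n\rho^2/2}>N+\rho^2,$$
because $n>8N$. On the other hand, it is likely that
$$h_\rho(g_+)\le N+\rho^2/2+\rho\sqrt{2t}\le N+\rho^2.$$
By (14), it is likely that $A_1\cap\ker G=\emptyset$. It is also likely that $h_\rho(g)\le N+\rho^2$.

**Step III: Conclusion.** On these events, every $x\in K\cap\ker G$ with $\langle g,x\rangle\ge N-\rho^2$ has $|x|<\rho$. Otherwise, the segment from $x_0$ to $x$ would meet $A_1\cap\ker G$. In particular,
$$N-C_1\rho_0^2\le Z\le N+\rho^2,$$
so $\|\boldsymbol\xi\|_n\asymp n^{-1/2}$.

For $v$ as in the statement, the point $x=v/\|v\|$ lies in $K\cap\ker G$ and satisfies $\langle g,x\rangle\ge Z/(1+\eta)\ge N-\rho^2$. Therefore $|v|^2\le\rho^2\|v\|^2\lesssim\epsilon$. □

### B.3. Concluding Theorem 3.1

Choose $j$ with $n/64\le N_j<n/32$, so that $j\asymp\log(d/n)$. Rescaling the norm changes neither $\widehat w$ nor $\|w^*\|/M_n$. We may therefore take the unit ball to be $K=s_j\mathcal F$.

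By symmetry, $\mathbb E\Pi_Kg=0$. Theorem 3.4, applied to $f_K$ with $\delta=2^{-j/2}$, and (2) give
$$V(K)\lesssim n/\log(d/n).\tag{15}$$

The hypothesis $1\le cn$ makes $n$ large. So Lemma B.1 applies with $t$ a large constant, and it shows that $M_n\asymp n^{-1/2}$.

Adding $w^*$ to a minimum-norm interpolator of $\boldsymbol\xi$ shows that $\|\widehat w\|\le\|w^*\|+\|\boldsymbol\xi\|_n$. Hence $v=\widehat w-w^*$ satisfies
$$\mathbf Xv=\boldsymbol\xi,\qquad\|v\|\le\|\boldsymbol\xi\|_n+2\|w^*\|.\tag{16}$$
Lemma B.1 with $\eta=C\|w^*\|/M_n$ now proves part (ii). □

## C. Remaining Proofs

### C.1. Proof of Corollary 3.2

We may assume $m\le d/2$. Choose an invertible map $T_0$ of $E^\perp$ such that $K_0=T_0(\mathcal F\cap E^\perp)$ is balanced in $E^\perp$. Let $T_R$ act as $R\cdot I$ on $E$ and as $T_0$ on $E^\perp$.

Given $n$, choose $s$ as in §B.3, so that $n/64\le F(sK_0)<n/32$ and $V(sK_0)\lesssim n/\log(d/n)$. The norm of $(u,v)\in E\oplus E^\perp$ with respect to $K_R=sT_R\mathcal F$ is $\|u/R+T_0^{-1}v\|/s$. As $R\to\infty$, this converges locally uniformly to the gauge of $E\times sK_0$. Thus $\Pi_{K_R}\to\Pi_{E\times sK_0}$ pointwise, and dominated convergence gives
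$$F(K_R)\to m/2+F(sK_0),\qquad V(K_R)\to m+V(sK_0).$$

Moreover, the $K_R$-norm of $T_Rw^*$ tends to zero uniformly over $w^*\in E$ with $|T_Rw^*|\le1$. For large $R$, the claim therefore follows from (16) and Lemma B.1 with $\eta=1/n$. Only finitely many $n$ occur, so one $R$ serves for all of them. Take $\Sigma=T_R^\top T_R$. □

### C.2. Proof of Proposition 3.3

**(i)** With the stated probability, $|\boldsymbol\xi|^2\ge n/2$ and $\|\mathbf X\Sigma^{-1/2}\|_{op}\le3\sqrt d$. Every interpolator $w$ then satisfies $n/2\le9d\,\|w-w^*\|_{\mathbb P}^2$.

**(ii)** Since $\mathbf X$ has a density, the minimizer is almost surely unique and has at most $n$ nonzero entries (Tibshirani, 2013). For a fixed support of size $n$, the supremum of $|\mathbf Xw|/\|w\|_{\mathbb P}$ is the operator norm of an $n\times n$ standard Gaussian matrix. It exceeds $2\sqrt n+u$ with probability at most $e^{-u^2/2}$. A union bound over at most $(ed/n)^n$ supports gives
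$$|\boldsymbol\xi|^2\lesssim n\log(ed/n)\,\|\widehat w\|_{\mathbb P}^2.$$

**(iii)** Let $k=d-n$. On $\mathbb R^n\times\mathbb R^k$, put $\|(u,v)\|=a\|u\|_1+a'|v|$.

For $(a,a')=(\sqrt2,\sqrt{k+1})$, the density proportional to $e^{-\|w\|}$ has identity covariance. So the unit ball is isotropic up to scaling.

For $(a,a')=(1,\sqrt k)$, the norm attains its maximum on the unit sphere at the points $(\sigma,\sqrt k\,v)/\sqrt d$, with $\sigma\in\{\pm1\}^n$ and $|v|=1$. The uniform measure on these points is isotropic. By John's criterion, the unit ball is in John's position up to scaling.

In either case, write $\mathbf X=[\mathbf X_1\ \mathbf X_2]$. All singular values of $\mathbf X_2$ equal $(1+o(1))a'$, in probability. Hence the first block $\widehat u$ of $\widehat w$ minimizes
$$\phi(u)=a\|u\|_1+|\boldsymbol\xi-\mathbf X_1u|$$
up to a factor $1+o(1)$. With $z=\mathbf X_1^\top\boldsymbol\xi/|\boldsymbol\xi|\sim N(0,I_n)$, we have
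$$|\boldsymbol\xi|-\langle z,u\rangle\le|\boldsymbol\xi-\mathbf X_1u|\le|\boldsymbol\xi|-\langle z,u\rangle+\frac{|\mathbf X_1u|^2}{2|\boldsymbol\xi|}.$$

Let $\kappa=\mathbb E(|z_1|-a)_+^2>0$, and test with $u_i=\operatorname{sign}(z_i)(|z_i|-a)_+/(4\sqrt n)$. Since $\|\mathbf X_1\|_{op}\le(2+o(1))\sqrt n$, the upper bound gives
$$\min\phi\le\sqrt n\,\big(1-\kappa/8+o(1)\big).$$
The lower bound gives $\phi(\widehat u)\ge|\boldsymbol\xi|-|z||\widehat u|$. Therefore $|\widehat u|\ge\kappa/8-o(1)$. □
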